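# The distance to independence for perfect matchings on rail yard graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perfect matchings on rail yard graphs with no column of type $(R,-)$, an empty right boundary, and $n$ distinct weights on the columns of type $(L,-)$. For every left boundary, the matching consists of $n$ explicit independent blocks conditioned not to cross, and its total variation distance to the unconditioned blocks is a last passage probability. Under a Lindeberg-type condition on the boundary, which also allows $n$ to grow, this distance is asymptotically one minus a product of $n-1$ GUE Tracy–Widom distribution functions. For fixed $n$, macroscopic piecewise boundaries and bounded supercritical weight ratios, the clearances between the blocks have independent Tracy–Widom fluctuations. The proof rests on a probabilistic interpretation of the leading term in Li's formula for Schur functions.

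## 1. Introduction

The GUE Tracy–Widom distribution $F_2$ is the limit law of the rescaled largest eigenvalue of a large Hermitian matrix with independent complex Gaussian entries [TW].

A perfect matching, or dimer covering, pairs off the vertices of a graph along its edges. Random matchings of planar graphs are closely tied to the GUE. Where the frozen boundary touches a straight side of the domain, one finds the GUE minor process; see [JN] for the Aztec diamond, [OR] for plane partitions and [GP, AG] for lozenge tilings. Periodic weights can split such a point into several [Mk], or attach marks to the limiting process [BB].

Rail yard graphs were introduced in [BBCCR]. Li [Li2] considered such graphs with a piecewise left boundary and $N$ columns of type $(L,-)$, whose weights take $n$ values with ratios exponentially large in $N$. There the partitions near the right boundary fall into $n$ blocks, which are asymptotically independent in the sense of moments and converge to GUE spectra. The proof keeps a single term of a signed expansion of the Schur function from [Li1].

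We ask what the discarded terms measure. It turns out that their relative size is exactly the distance from the whole matching to $n$ independent models.

**Theorem 1.1.** *Consider a rail yard graph with no column of type $(R,-)$, an empty right boundary and weights as in Section 2.2. Let $x_1>\dots>x_n$ be the distinct weights of its $N$ columns of type $(L,-)$. Let $\mathbb P$ be the dimer measure and $\mathbb Q$ the product of the $n$ block measures of Definition 3.1.*

1. *For every left boundary, $\mathbb P$ is $\mathbb Q$ conditioned on the blocks not crossing, and $\|\mathbb P-\mathbb Q\|_{TV}=1-\rho$. Here $\rho$ is the ratio of the Schur function to the term kept in [Li2]. It is also a probability in exponential last passage percolation.*
2. *Let $\gamma_i^*,\sigma_i,\eta$ be the boundary parameters in (2.4). If $\eta\to0$ and $ne^{-\eta^{-1/4}}\to0$, then, uniformly in the weights,*
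$$\|\mathbb P-\mathbb Q\|_{TV}=1-\prod_{i=1}^{n-1}F_2\Big(\sigma_i\big(\log\tfrac{x_i}{x_{i+1}}-\gamma_i^*\big)\Big)+o(1).$$
3. *Let $n$ be fixed, let the boundary satisfy Assumption 2.2, and let each $\log(x_i/x_{i+1})$ stay in a compact subset of $(0,\infty)$. If each exceeds $\gamma_i^*$ by a constant, the $n-1$ clearances between the blocks have asymptotically independent Tracy–Widom fluctuations of order $N^{1/3}$. If one is below $\gamma_i^*$ by a constant, that clearance is zero with probability at least $1-e^{-cN}$.*
4. *For $n=2$, under the hypotheses of Theorem 7.1, the covariance of the last particles of the two blocks is exponentially small above the critical ratio, of order $N^{-2/3}$ at it, and of order one below it.*

The precise statements are Theorems 3.2, 3.3, 5.1, 6.1 and 7.1. They relate to earlier work as follows.

- In [Li2], independence concerns moments at one column and requires exponentially large ratios. Here it concerns the entire matching in total variation, and for Li's boundaries it sets in at explicit bounded ratios. We do not revisit the convergence of each block to the GUE.
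- When all the variables are distinct, the interpretation of $\rho$ as a non-collision probability for random walks is known [OC, BBO]. We treat repeated variables and realize the conditioning on the rail yard graph itself.
- For $n=2$ and rectangular $\lambda$, $\rho$ is a distribution function in geometric last passage percolation, whose Tracy–Widom limit is due to Johansson [Jo]. Dualities for that case appear in [BCMS, BJS]. For $n=2$ our exponential model is the one studied in [BP]. Painlevé II also arises when groups of non-intersecting Brownian motions touch [DK]. The new points here are the exact distance for arbitrary boundaries, and its factorization over any number of interfaces.

Section 2 fixes the notation. Section 3 factorizes the dimer measure. Section 4 analyses two and three blocks, and Section 5 passes to any number. Sections 6 and 7 treat the clearances and the covariance. The last passage formula is proved in Appendix A.

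## 2. Background

In this section we recall the facts we need and introduce the boundary parameters. We write $[n]=\{1,\dots,n\}$.

### 2.1. The Tracy–Widom distribution

We have $F_2(\tau)=\det(I-\mathcal A_\tau^2)$, where $\mathcal A_\tau$ has kernel $\operatorname{Ai}(\tau+r+r')$ on $L^2(0,\infty)$. This function is entire. On the real line $(\log F_2)''=-u^2$, where $u>0$ is the Hastings–McLeod solution of Painlevé II. For $\tau\ge1$ we have $1-F_2(\tau)\asymp\tau^{-3/2}e^{-\frac43\tau^{3/2}}$. See [TW].

Given disjoint oriented contours $\Gamma,\Gamma'$ carrying weights $w,w'$, let $S_{\Gamma\Gamma'}:L^2(\Gamma')\to L^2(\Gamma)$ have kernel $\sqrt{w(z)}\sqrt{w'(z')}/(z-z')$, integrated against $dz'/2\pi\mathrm i$.

For $b>0$, orient $W_b=\{b+re^{\pm\pi\mathrm i/4}:r\ge0\}$ downwards and give it the weight $A(\zeta)=e^{\zeta^3/3-\tau\zeta}$. Orient $W_b'=-W_b$ upwards and give it the weight $1/A$. Inserting $(\zeta-\zeta')^{-1}=\int_0^\infty e^{-r(\zeta-\zeta')}dr$ gives the standard formula
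$$F_2(\tau)=\det(I-S_{W_bW_b'}S_{W_b'W_b}).\tag{2.1}$$

### 2.2. Weighted rail yard graphs and dimer coverings

A rail yard graph consists of $T$ columns. Column $t$ has a type $(a_t,b_t)\in\{L,R\}\times\{+,-\}$, horizontal edges of weight $1$, and diagonal edges of weight $y_t>0$. As in [Li2], we exclude the type $(R,-)$, and we assume $y_ty_{t'}<1$ whenever $t<t'$ have types $(L,+)$ and $(L,-)$ respectively.

Let $N$ be the number of columns of type $(L,-)$, and $k(t)$ the number of them with index greater than $t$. The left boundary is a partition $\lambda$ with $N$ parts, zeros allowed. The right boundary is empty.

We use four relations between integer vectors $\alpha\in\mathbb Z^k$ and $\beta$:

- (A) $\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\beta_{k-1}\ge\alpha_k$;
- (B) $\alpha_1\ge\beta_1\ge\dots\ge\alpha_k\ge\beta_k$;
- (C) $\beta_1\ge\alpha_1\ge\dots\ge\beta_k\ge\alpha_k$;
- (D) $\alpha_1\ge\dots\ge\alpha_k$, $\ \beta_1\ge\dots\ge\beta_k$, and $\beta-\alpha\in\{0,1\}^k$.

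Each sequence of inequalities here is called a *string*.

By [BBCCR], a dimer covering is a sequence of partitions $\lambda=\mu^0,\mu^1,\dots,\mu^T=\emptyset$. Reading from the right shows that $\mu^t$ has at most $k(t)$ nonzero parts, so we regard it as an element of $\mathbb Z^{k(t)}$. The pair $(\alpha,\beta)=(\mu^{t-1},\mu^t)$ must satisfy (A), (C) or (D) according as column $t$ has type $(L,-)$, $(L,+)$ or $(R,+)$. These relations make the entries nonnegative automatically. The measure $\mathbb P$ is proportional to
$$\prod_t y_t^{\,b_t(|\mu^t|-|\mu^{t-1}|)},\tag{2.2}$$
where $|\cdot|$ is the sum of the entries.

### 2.3. Schur functions

Let $\alpha\in\mathbb Z^k$ be weakly decreasing. Let $X$ consist of $k-1$ variables in the first identity below, and of $k$ variables in the others. Summing over $\beta$, we have
$$\begin{aligned}
\sum_{\rm (A)}y^{|\alpha|-|\beta|}s_\beta(X)&=s_\alpha(X,y),&
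\sum_{\rm (B)}y^{|\alpha|-|\beta|}s_\beta(X)&=s_\alpha(X)\prod_{x\in X}(1-y/x)^{-1},\\
\sum_{\rm (C)}y^{|\beta|-|\alpha|}s_\beta(X)&=s_\alpha(X)\prod_{x\in X}(1-yx)^{-1},&
\sum_{\rm (D)}y^{|\beta|-|\alpha|}s_\beta(X)&=s_\alpha(X)\prod_{x\in X}(1+yx),
\end{aligned}\tag{2.3}$$
whenever the geometric series converge. These are the branching and Pieri rules [Ma]. The identity for (B) follows from the one for (C) by inverting the variables.

### 2.4. Boundary conditions

A column of type $(L,-)$ has *class* $i$ if its weight is $x_i$. Let $N_i$ be the number of such columns, and put $\gamma_i=\log(x_i/x_{i+1})$.

Cut $[N]$ into consecutive intervals $B_1,\dots,B_n$ of lengths $N_1,\dots,N_n$, and write $\iota(a)=i$ for $a\in B_i$. This cuts $\lambda$ into pieces $\lambda^1,\dots,\lambda^n$. Put $\ell_a=\lambda_a+N-a$, and let $J_i$ be the open interval between $\{\ell_a\}_{a\in B_{i+1}}$ and $\{\ell_a\}_{a\in B_i}$. The function
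$$H_i(z)=\sum_{a\in B_i\cup B_{i+1}}\frac1{|z-\ell_a|}$$
is strictly convex on $J_i$ and has a unique minimizer $z_i$. With $a$ ranging over $B_i\cup B_{i+1}$, define
$$\gamma_i^*=H_i(z_i),\qquad \sigma_i=\Big(\sum_a|z_i-\ell_a|^{-3}\Big)^{-1/3},\qquad \eta_i=\frac{\sigma_i}{\min_a|z_i-\ell_a|},\qquad \eta=\max_i\eta_i,\tag{2.4}$$
and set $\tau_i=\sigma_i(\gamma_i-\gamma_i^*)$.

**Lemma 2.1.** *Suppose that $|J_i|\ge m$, and that in each of $B_i$ and $B_{i+1}$ the $m$ points $\ell_a$ nearest to $J_i$ have unit spacing. Then $\min_a|z_i-\ell_a|\ge m/7$ and $\eta_i\le8m^{-1/3}$.*

*Proof.* Let $d\le d'$ be the distances from $z_i$ to the ends of $J_i$, so that $d'\ge m/2$. Since $H_i'(z_i)=0$, the sums of $|z_i-\ell_a|^{-2}$ over the two sides agree. Hence $\frac{m}{d(d+m)}\le d'^{-2}+d'^{-1}\le\frac6m$, which gives $d\ge m/7$. There are then $m$ points within $8d$ of $z_i$, so $\eta_i^{-3}\ge m/8^3$. ∎

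In particular, Theorem 1.1(2) applies for any $n$ if the lemma holds at every interface with $m\ge N^\varepsilon$.

**Assumption 2.2.** The number $n$ is fixed. For some constant $c_0>0$ we have $\lambda_1\le N/c_0$, and the hypothesis of Lemma 2.1 holds for every $i<n$ with $m=\lceil c_0N\rceil$.

The piecewise boundary conditions of [Li2] satisfy this assumption. It implies $|z_i-\ell_a|\asymp N$, $\gamma_i^*\asymp1$, $\sigma_i\asymp N^{2/3}$ and $\eta\asymp N^{-1/3}$. Whenever it is in force, $N$ is large, and the positive constants $c,C$ may depend on $n$, $c_0$ and a fixed $\varepsilon>0$.

**Example 2.3.** Let $N_1=N_2=M$, let $\lambda^1=(g,\dots,g)$ with $g\asymp M$, and let $\lambda^2=0$. The critical ratio is $e^{\gamma_1^*}=(1+2M/g)^2+o(1)$. For $g=M$ it tends to $9$.

## 3. Factorization of the dimer measure

In this section we construct the independent blocks and compute their distance to the dimer measure. Let $k_i(t)$ be the number of columns of class $i$ with index greater than $t$. Cut $\mu^t$ into consecutive pieces $\mu^{t,1},\dots,\mu^{t,n}$ of lengths $k_1(t),\dots,k_n(t)$. The sequence $(\mu^{t,i})_t$ is the $i$th *block*.

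**Definition 3.1.** Let $I\subset[n]$ be an interval. An *$I$-configuration* is a family $\mu^{t,i}\in\mathbb Z^{k_i(t)}$, for $i\in I$ and $0\le t\le T$, with $\mu^{0,i}=\lambda^i$. The concatenations $\alpha=(\mu^{t-1,i})_{i\in I}$ and $\beta=(\mu^{t,i})_{i\in I}$ must satisfy

- (A), if column $t$ has its class in $I$;
- (B), if its class is greater than $\max I$;
- (C), if its class is less than $\min I$ or its type is $(L,+)$;
- (D), if its type is $(R,+)$.

The weight is $\prod_ty_t^{b_t(|\beta|-|\alpha|)}$. Let $\mathbb Q_i$ be the normalized weight on $\{i\}$-configurations, and let $\mathbb Q=\mathbb Q_1\otimes\dots\otimes\mathbb Q_n$.

The $[n]$-configurations are the dimer coverings. Each $\mathbb Q_i$ depends on $\lambda$ only through $\lambda^i$, and adding a constant to $\lambda^i$ translates it.

For $p<q$, let $D_{pq}$ be the smallest difference between an entry of block $p$ and an entry of block $q$ that occupy places in the same string of the dimer model. It is defined, and possibly negative, for any tuple of blocks.

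Let $\lambda^I$ be the concatenation of the $\lambda^i$, $i\in I$. Let $X_I$ contain $N_i$ copies of $x_i$ for each $i\in I$. Put
$$\rho_I=\frac{s_{\lambda^I}(X_I)}{\prod_{i\in I}s_{\lambda^i}(X_{\{i\}})}\prod_{i<j\text{ in }I}\Big(1-\frac{x_j}{x_i}\Big)^{N_iN_j},\qquad \rho=\rho_{[n]},\qquad\rho_i=\rho_{\{i,i+1\}}.\tag{3.1}$$
Thus $\rho$ is $s_\lambda(X_{[n]})$ divided by the dominant term of [Li2, Corollary A.2].

**Theorem 3.2.** *For every interval $I$,*
$$\mathbb Q(D_{pq}\ge0\text{ for all }p<q\text{ in }I)=\rho_I.$$
*The measure $\mathbb P$ is $\mathbb Q$ conditioned on this event with $I=[n]$. Consequently $\|\mathbb P-\mathbb Q\|_{TV}=1-\rho$, whatever the order of the columns and whatever columns of sign $+$ are present.*

*Proof.* In each string, the entries of a given block occupy consecutive places, and the blocks appear in the order $1,\dots,n$. At a column of class $j$, the stretch belonging to block $i$ has the form (B) if $i<j$, (A) if $i=j$, and (C) if $i>j$. The same is true for intervals of blocks.

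Hence an $I$-configuration is precisely a tuple of $\{i\}$-configurations, $i\in I$, with $D_{pq}\ge0$ for all $p<q$ in $I$. Its weight is the product of their weights.

Applying (2.3) from right to left, the total weight of the $I$-configurations is
$$Z_I=s_{\lambda^I}(X_I)\prod\zeta_{tt'}.\tag{3.2}$$
The product runs over $t<t'$ such that column $t'$ has its class in $I$ and column $t$ does not. The factor $\zeta_{tt'}$ equals $(1-y_ty_{t'})^{-1}$ if $t$ has type $(L,+)$, and $1+y_ty_{t'}$ if $t$ has type $(R,+)$. It equals $(1-x_j/x_i)^{-1}$ if the two columns have classes $i<j$, in either order. All the series converge.

In $Z_I/\prod_{i\in I}Z_{\{i\}}$, the only factors $\zeta$ that survive come from pairs of columns with different classes in $I$, and each such pair occurs once. The quotient is therefore $\rho_I$. Finally, conditioning on an event of probability $\rho$ moves a measure by exactly $1-\rho$ in total variation. ∎

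Let $E_{ab}$, for $\iota(a)<\iota(b)$, be independent exponential variables with rates $\ell_a-\ell_b$. A *chain* is a set of pairs that is totally ordered in the coordinatewise order. For $p<q$, let $G_{pq}$ be the maximum of $\sum E_{ab}$ over chains in $\{(a,b):p\le\iota(a)<\iota(b)\le q\}$. Define the $N\times N$ matrix
$$M_{ab}=x_{\iota(b)}^{\ell_a-\ell_b}\prod_{e\in B_{\iota(b)}\setminus\{b\}}\frac{\ell_a-\ell_e}{\ell_b-\ell_e}.$$
Its diagonal blocks are identity matrices.

**Theorem 3.3.** *We have*
$$\rho=\det M=\Pr\big(G_{pq}\le\log(x_p/x_q)\text{ for all }p<q\big).$$
*This remains true if the $\ell_a$ are permuted within each $B_i$.*

The proof is in Appendix A. The theorem applies equally to each $\rho_I$. In particular $\rho_i=\Pr(G_{i,i+1}\le\gamma_i)$ increases with $\gamma_i$.

Put $\mathcal E_i=\{D_{i,i+1}\ge0\}$ and $p_i=1-\rho_i$.

**Lemma 3.4.** *We have $\mathbb Q(\bigcap_i\mathcal E_i)\le\prod_i\rho_i$. Moreover $\rho\ge1-\sum_ip_i$, and*
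$$0\le\prod_i\rho_i-\rho\le\sum_{i=1}^{n-2}\min\big\{p_ip_{i+1},\ \rho_i\rho_{i+1}-\rho_{\{i,i+1,i+2\}}\big\}.\tag{3.3}$$

*Proof.* The $\{i\}$-configurations are closed under entrywise maximum and minimum, and their weight is the exponential of a linear function. Reverse the order on the even blocks. The FKG inequality [FKG] then holds for $\mathbb Q$, by exhaustion with finite boxes.

Let $Y_i=1_{\mathcal E_i}$ for odd $i$ and $Y_i=1-1_{\mathcal E_i}$ for even $i$. Put $U=\prod_{\rm odd}Y_i$ and $V=1-\prod_{\rm even}(1-Y_i)$. The variables $U$, $V$, $\sum_{\rm odd}Y_i-U$ and $\sum_{\rm even}Y_i-V$ are all increasing. Also $\mathcal E_i$ depends only on blocks $i$ and $i+1$. As in [Ne], it follows that
$$0\le\prod_i\rho_i-\mathbb Q\Big(\bigcap_i\mathcal E_i\Big)=\operatorname{Cov}(U,V)\le\sum_i\operatorname{Cov}(Y_i,Y_{i+1}).$$
Here
$$\operatorname{Cov}(Y_i,Y_{i+1})=\rho_i\rho_{i+1}-\mathbb Q(\mathcal E_i\cap\mathcal E_{i+1})=p_ip_{i+1}-\mathbb Q(\mathcal E_i^c\cap\mathcal E_{i+1}^c),$$
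which is at most the minimum in (3.3).

The numbers $\rho_I$ do not depend on the order of the columns. We may therefore place the classes from left to right in increasing order. The blocks present in any string then form an interval, so $\mathbb Q(\bigcap_i\mathcal E_i)=\rho$. This gives (3.3), and a union bound gives $\rho\ge1-\sum_i p_i$. ∎

**Remark 3.5.** By Theorem 3.3, $\rho\to1$ when the pieces $\lambda^i$ are moved apart with everything else fixed. So $\mathbb Q$ is the canonical product approximation of $\mathbb P$. The distance to the set of *all* product measures can be smaller, because for some column orders a block is deterministic. Section 7 exhibits actual dependence between two blocks.

## 4. Convergence to the Tracy–Widom distribution

The aim of this section is the following estimate for two and three blocks. We fix $\lambda$ and regard $\rho=\det M$ as an entire function of the $\tau_i$. In this section $\eta$ may be any upper bound for the $\eta_i$. We drop the index $i$ when only one interface is involved.

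**Proposition 4.1.** *For each $K\ge1$ there are $C,\eta_0>0$ such that the following hold for $\eta\le\eta_0$.*

1. *If $n=2$, then $|\rho-F_2(\tau)|\le C\eta^{2/3}$ for complex $|\tau|\le K$, and*
$$|\rho-F_2(\tau)|\le C\eta^{5/12}(1-F_2(\tau))\qquad\text{for }-K\le\tau\le\eta^{-1/6}.$$
2. *If $n=3$ and $\tau_1,\tau_2\in[-K,K]$, then $|\rho-\rho_1\rho_2|\le C\eta$.*

*Proof.* **Step 1: a Fredholm determinant.** Let $\varphi_j(z)=C_jx_j^z\prod_{a\in B_j}(z-\ell_a)$ and $f_i=\varphi_{i+1}/\varphi_i$. Choose the constants $C_j$ so that $f_i(z_i)=1$.

Take $b=1$ when $|\tau|\le K$, and $b=\sqrt\tau$ when treating $1\le\tau\le\eta^{-1/6}$. Give $\Gamma_i=z_i+\sigma_iW_b$ the weight $f_i$, and give $\Gamma_{i'}=z_i+\sigma_iW_b'$ the weight $1/f_i$. Both contours cross the real axis inside $J_i$.

Since $\sigma_i\gamma_i^*\ge\eta^{-2}$, we have $|\arg\gamma_i|<\pi/8$ for small $\eta$. Thus $f_i$ decays exponentially to the right of $\Gamma_i$, and $1/f_i$ to the left of $\Gamma_{i'}$. Integrals over these contours can be computed by residues.

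Let $n=3$. Conjugating $M$ by $\operatorname{diag}(\varphi'_{\iota(a)}(\ell_a))$ gives $I+U+V$, where $U$ and $V$ are strictly block upper and lower triangular. Their entries outside the diagonal blocks are
$$\frac{\varphi_{\iota(e)}(\ell_a)}{\varphi'_{\iota(a)}(\ell_a)\,(\ell_a-\ell_e)}\qquad\text{in position }(a,e).$$
Since $I+U+V=(I+U)(I+V)-UV$ and $U^3=V^3=0$,
$$\rho=\det(I-\widetilde U\widetilde V),\qquad\widetilde U=U-U^2,\quad\widetilde V=V-V^2.$$

For $a\in B_i$ and $e\in B_{i+1}$, put $r_a=\operatorname{Res}_{\ell_a}f_i$ and $r_e'=\operatorname{Res}_{\ell_e}(1/f_i)$. Then $\widetilde U_{ae}=r_a/(\ell_a-\ell_e)$ and $\widetilde V_{ea}=r_e'/(\ell_e-\ell_a)$. For $a\in B_1$ and $e\in B_3$, the residue theorem gives
$$\widetilde U_{ae}=r_a\int_{\Gamma_2}\frac{f_2(z)}{(z-\ell_a)(z-\ell_e)}\frac{dz}{2\pi\mathrm i},\qquad
\widetilde V_{ea}=r'_e\int_{\Gamma_{1'}}\frac{f_1(w)^{-1}}{(w-\ell_e)(w-\ell_a)}\frac{dw}{2\pi\mathrm i}.$$
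In the first integral the pole at $\ell_a$ gives $U_{ae}$, and the poles indexed by $B_2$ give $-(U^2)_{ae}$. The second integral is analogous.

In $\operatorname{tr}(\widetilde U\widetilde V)^m$, replace each sum weighted by $r$ or $r'$ by an integral over $\Gamma_i$ or $\Gamma_{i'}$. No other poles are enclosed, because $\Gamma_2$ lies to the left of $\Gamma_1$, $\Gamma_{2'}$ to the left of $\Gamma_{1'}$, and $\Gamma_{i'}$ to the left of $\Gamma_i$. The contours $\Gamma_2$ and $\Gamma_{1'}$ cross, but no Cauchy factor links them. Equality of all these traces yields
$$\rho=\det\left[I-\begin{pmatrix}I&-S_{12}\\0&I\end{pmatrix}\begin{pmatrix}S_{11'}&0\\0&S_{22'}\end{pmatrix}\begin{pmatrix}I&0\\-S_{2'1'}&I\end{pmatrix}\begin{pmatrix}S_{1'1}&0\\0&S_{2'2}\end{pmatrix}\right],\tag{4.1}$$
where subscripts name the contours. For $n=2$ the same argument gives $\rho=\det(I-S_{11'}S_{1'1})$.

**Step 2: bounds on the contours.** Fix $i$, and put $F(\zeta)=f_i(z_i+\sigma\zeta)$. We have $(\log f_i)'=H-\gamma$, where $H$ is continued analytically from $J_i$. Since $H'(z_i)=0$ and $\sum_a\sigma^4|z_i-\ell_a|^{-4}\le\eta$, Taylor expansion gives
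$$\log F(\zeta)=\zeta^3/3-\tau\zeta+O(\eta|\zeta|^4)\qquad\text{for }\eta|\zeta|\le1/2.\tag{4.2}$$

Let $z_0=z_i+\sigma b$ and $d_a=|\ell_a-z_0|$. Then
$$H(z_0+v)=H(z_0)+H'(z_0)v+\sum_a\frac{v^2}{d_a^2(d_a\mp v)},$$
with the upper sign for $a\in B_i$. Take $v=\sigma re^{\pi\mathrm i/4}$, multiply by $e^{\pi\mathrm i/4}$, and take real parts. The linear term contributes nothing. For either sign, the $a$th summand contributes $-\sigma^2r^2/(\sqrt2\,d_a|d_a\mp v|^2)$. The lower ray is symmetric. Using $d_a\le2|\ell_a-z_i|$, we obtain
$$\frac{d}{dr}\log|F(b+re^{\pm\pi\mathrm i/4})|\le\sigma|H(z_0)-\gamma|-\frac{r^2}{12(1+\eta r)^2}.$$

By (4.2), $\sigma(H(z_0)-\gamma)=b^2-\tau+O(\eta b^3)$, which is bounded in terms of $K$. For small $\eta$ the derivative is therefore at most $-1$ for all $r\ge r_0(K)$.

Put $\Theta=|A(b)|$. It follows that $|F|\le C\Theta e^{-r}$ on $W_b$, and the same bound holds directly for $A$. Using (4.2) for $r\le\eta^{-1/12}$ and these bounds for larger $r$, we get
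$$|\sqrt F-\sqrt A|\le C\eta^{2/3}\Theta^{1/2}e^{-r/4}\qquad\text{on }W_b.$$
Reflecting $z\mapsto-z$ exchanges the two blocks and gives the same bounds for $1/F$ on $W_b'$.

**Step 3: conclusion.** After rescaling, $S_{ii'}$ and $S_{i'i}$ have Hilbert–Schmidt norm at most $C\Theta$. They lie within $C\eta^{2/3}\Theta$ of the operators in (2.1) in that norm. Fredholm determinants are locally Lipschitz in the trace norm, so for $n=2$,
$$|\rho-F_2(\tau)|\le C\eta^{2/3}\Theta^2.$$
For $|\tau|\le K$ the number $\Theta$ is bounded. For $1\le\tau\le\eta^{-1/6}$ we have $\Theta^2=e^{-\frac43\tau^{3/2}}\le C\eta^{-1/4}(1-F_2(\tau))$. This proves (1).

For $n=3$, the points indexed by $B_2$ lie between $z_2$ and $z_1$, so $z_1-z_2\ge(\sigma_1+\sigma_2)/\eta$. The parallel wedges $\Gamma_1,\Gamma_2$ are at distance at least $(z_1-z_2)/4$, and so are $\Gamma_{1'},\Gamma_{2'}$. Hence $S_{12}$ and $S_{2'1'}$ have Hilbert–Schmidt norm at most $C\sqrt{\sigma_1\sigma_2}/(z_1-z_2)\le C\eta$. Deleting them from (4.1) leaves $\rho_1\rho_2$, which proves (2). ∎

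## 5. Independence

In this section we determine $\|\mathbb P-\mathbb Q\|_{TV}=1-\rho$ for any number of blocks, and then bound it away from the critical ratios.

**Theorem 5.1.** *There is a universal function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for all $n$, all boundaries and all weights,*
$$\Big|\rho-\prod_{i=1}^{n-1}F_2(\tau_i)\Big|\le\omega(\eta)+ne^{-\eta^{-1/4}}.$$

*Proof.* All limits are taken as $\eta\to0$ and are uniform in the other data.

We first show that each minimum in (3.3) is at most some $\delta(\eta)\to0$. Fix $K$, and use Proposition 4.1 together with the monotonicity of $\rho_i$. If $\tau_i$ or $\tau_{i+1}$ exceeds $K$, the first entry of the minimum is at most $1-F_2(K)+o(1)$. If one of them is below $-K$, the second entry is at most $F_2(-K)+o(1)$. Otherwise the second entry is $O(\eta)$. Letting $K\to\infty$ proves the claim.

Each minimum is then at most $\sqrt{\delta\,p_ip_{i+1}}$. With $\Sigma=\sum_ip_i$, we get
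$$0\le\prod_i\rho_i-\rho\le\min\{\sqrt\delta\,\Sigma,\ e^{-\Sigma}\},$$
which tends to zero uniformly in $\Sigma$.

It remains to compare $\prod\rho_i$ with $\prod F_2(\tau_i)$. If some $\tau_i<-K$, both products are at most $F_2(-K)+o(1)$. Suppose that all $\tau_i\ge-K$.

When $\tau_i>\eta^{-1/6}$, monotonicity and Proposition 4.1(1) bound both $p_i$ and $1-F_2(\tau_i)$ by $e^{-\eta^{-1/4}}$. Discarding these indices costs at most $ne^{-\eta^{-1/4}}$.

For the other indices, $p_i=(1+O(\eta^{5/12}))(1-F_2(\tau_i))$. Let $\Sigma'$ be the sum of $1-F_2(\tau_i)$ over them. The two remaining products differ by at most $\min\{C\eta^{5/12}\Sigma',e^{-\Sigma'/2}\}=o(1)$. Now let $K\to\infty$. ∎

**Proposition 5.2.**

1. *For every boundary, $1-\rho_i\le\exp\big(-\int_{J_i}(\gamma_i-H_i(z))_+\,dz\big)$.*
2. *Under Assumption 2.2, we have $\rho_i\ge1-e^{-cN}$ if $\gamma_i\ge\gamma_i^*+\varepsilon$, and $\rho_i\le e^{-cN^2}$ if $\gamma_i\le\gamma_i^*-\varepsilon$.*

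*Proof.* We may take $n=2$. Write $G=G_{12}$.

(1) We use an identity of Rains [Ra], in the form proved in [EJS]. Let $w<z$ lie in $J$. Add a zeroth row and column to $B_1\times B_2$, with weight $0$ at the corner. Put independent exponential weights of rate $\ell_a-w$ at $(a,0)$ and of rate $z-\ell_b$ at $(0,b)$. Let $G^{w,z}\ge G$ be the new passage time, and $Y$ the total weight of the sites $(0,b)$.

If $E_1,E_2,E$ are independent exponentials with rates $r_1,r_2,r_1+r_2$, then $E+(E_1-E_2)_+$ and $E+(E_2-E_1)_+$ are independent exponentials with rates $r_1,r_2$. Applied cell by cell, this shows that $G^{w,w}-Y$ is a sum of independent exponentials with rates $\ell_a-w$, $a\in B_1$. Changing the rates at the sites $(0,b)$ from $w-\ell_b$ to $z-\ell_b$ gives
$$\mathbb E\,e^{(z-w)G^{w,z}}=\prod_{b\in B_2}\frac{z-\ell_b}{w-\ell_b}\prod_{a\in B_1}\frac{\ell_a-w}{\ell_a-z}=\exp\int_w^zH.$$
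If $\gamma>\gamma^*$, apply Markov's inequality with $[w,z]=\{H\le\gamma\}$. Otherwise there is nothing to prove.

(2) The first bound follows from (1), because $H\le\gamma^*+\varepsilon/2$ on an interval of length $cN$.

For the second we use many disjoint diagonals, as is usual for lower tails; see [BGS]. Fix a large $K$ and put $m=\lfloor N/K\rfloor$. Split $B_1$ and $B_2$ into residue classes modulo $m$, each of size $\asymp K$. By Theorem 3.3 we may reorder the indices so that each residue class is consecutive. The rectangle then splits into $m^2$ boxes $(j,k)$ with independent passage times $G^{jk}$.

Let $H^{jk}$ be the function $H$ of a box. The terms of $H$ and $H'$ are monotone on each side of the gap, so
$$H^{jk}(z_1)=\gamma^*/m+O(N^{-1}),\qquad(H^{jk})'(z_1)=O(N^{-2}).$$
Also $(H^{jk})''\ge cKN^{-3}$. The minimizer of $H^{jk}$ is therefore within $CN/K$ of $z_1$, and $m\min H^{jk}\ge\gamma^*-C/K$. The parameters of the box satisfy $\sigma\asymp NK^{-1/3}$ and $\eta\asymp K^{-1/3}$.

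Call a box *bad* if $G^{jk}\le(\gamma^*-\varepsilon/2)/m$. This level corresponds to $\tau\le-cK^{2/3}$. By Proposition 4.1(1) and monotonicity, we can fix $K$ so that each box is bad with probability at most $\delta=\varepsilon/(8\gamma^*)$.

For $0\le k\le\delta m$, the diagonal $\{(j,j+k)\}_j$ has at least $(1-\delta)m$ boxes, and $G\ge\sum_jG^{j,j+k}$. If $G\le\gamma^*-\varepsilon$, at most $(1-4\delta)m$ of these boxes are not bad. Hence a fraction at least $3\delta$ of the boxes on these diagonals is bad. By Hoeffding's inequality this has probability at most $e^{-cm^2}$. ∎

Together with Lemma 3.4, this gives a dichotomy under Assumption 2.2. The distance $\|\mathbb P-\mathbb Q\|_{TV}$ is at most $e^{-cN}$ if every $\gamma_i\ge\gamma_i^*+\varepsilon$. It is at least $1-e^{-cN^2}$ if some $\gamma_i\le\gamma_i^*-\varepsilon$.

## 6. Clearances between the blocks

In this section we describe the transition in terms of the matching itself. The $i$th *clearance* is
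$$D_i=\min_{p\le i<q}D_{pq}.$$
It is the largest amount by which the first $i$ blocks can be lowered together so that the result is still a dimer covering, with a lowered boundary.

For real $d$ with $0\le d\le|J_i|-1$, let $\gamma_i^*(d)$ and $\sigma_i(d)$ be the quantities (2.4) after the points $\ell_a$, $a\in B_i$, are lowered by $d$.

**Theorem 6.1.** *Suppose that Assumption 2.2 holds.*

1. *Let $\gamma_i^*+\varepsilon\le\gamma_i\le1/\varepsilon$ for all $i$. Then $\gamma_i^*(d)=\gamma_i$ has a unique solution $d_i^*\asymp N$. The numbers $\nu_i=\sigma_i(d_i^*)\,(\gamma_i^*)'(d_i^*)$ are of order $N^{-1/3}$, and for all real $t_1,\dots,t_{n-1}$,*
$$\mathbb P\big(\nu_i(d_i^*-D_i)\le t_i\text{ for all }i\big)\longrightarrow\prod_{i=1}^{n-1}F_2(t_i).$$
2. *If $\varepsilon\le\gamma_i\le\gamma_i^*-\varepsilon$ for a given $i$, then $\mathbb P(D_i=0)\ge1-e^{-cN}$, whatever the other ratios are.*

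*Proof.* For integers $d_j\le|J_j|-1$, let $\lambda(\mathbf d)$ be obtained by lowering each $\lambda^p$ by $d_p+\dots+d_{n-1}$. Translating the blocks in Theorem 3.2 gives
$$\mathbb Q(D_{pq}\ge d_p+\dots+d_{q-1}\text{ for all }p<q)=\rho(\lambda(\mathbf d)).\tag{6.1}$$

(1) The function $\gamma_i^*(d)$ is continuous and increasing, and it is at least $\log(1+c_0N/(|J_i|-d))$. So $d_i^*$ exists, is unique, and satisfies $|J_i|-d_i^*\ge cN$.

The proof of Lemma 2.1 applies to real translates. It shows that for $d\le d_i^*+o(N)$, all distances from the minimizer $z_i(d)$ to the points are of order $N$. Thus
$$(\gamma_i^*)'(d)=\sum_{a\in B_i}(\ell_a-d-z_i(d))^{-2}\asymp N^{-1},$$
which gives $d_i^*\asymp N$ and $\nu_i\asymp N^{-1/3}$. Implicit differentiation gives $-1\le z_i'(d)\le0$. Hence $\sigma_i(d)$ and $(\gamma_i^*)'(d)$ change by factors $1+o(1)$ when $d$ changes by $O(N^{1/3})$.

Take $d_i=\lceil d_i^*-t_i/\nu_i\rceil$, which is positive for large $N$. Then $\lambda(\mathbf d)$ has $\tau_i\to t_i$ and $\eta\to0$. By (6.1) and the first assertion of Lemma 3.4,
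$$\rho(\lambda(\mathbf d))\le\mathbb Q(D_i\ge d_i\text{ for all }i)\le\prod_i\rho_i(\lambda(\mathbf d)).$$
Both sides tend to $\prod F_2(t_i)$ by Theorem 5.1. Since $\|\mathbb P-\mathbb Q\|_{TV}\to0$, the claim follows.

(2) For integers $t\ge-1$, let $r(t)$ be the value of $\rho$ after the first $i$ pieces of $\lambda$ are raised by $t$. By (6.1), $\mathbb P(D_i\ge1)=r(-1)/r(0)$.

By [LaPP], $s_{(\kappa+\kappa')/2}^2-s_\kappa s_{\kappa'}$ is Schur positive whenever $\kappa+\kappa'$ has even parts. The remaining factors in (3.1) are log-linear in $t$. So $r$ is log-concave, and
$$r(-1)/r(0)\le(r(0)/r(t))^{1/t}\qquad\text{for }t\ge1.$$

Put $\pi=\rho_{\{1,\dots,i\}}\,\rho_{\{i+1,\dots,n\}}$. The pairs $(a,b)$ fall into three disjoint sets: those with $\iota(b)\le i$, those with $\iota(a)>i$, and those with $\iota(a)\le i<\iota(b)$. Theorem 3.3 and independence give $r(0)\le\pi\rho_i$.

Let $G^\times$ be the passage time of the third set for the raised boundary. Every chain splits into chains in the three sets, so $r(t)\ge\pi\Pr(G^\times\le\gamma_i)$. Take $t=\lceil8N/\varepsilon\rceil$. The function $H$ of the third set is at most $\varepsilon/2$ on the middle half of its gap. Proposition 5.2(1) then gives $r(t)\ge\pi/2$. Therefore $\mathbb P(D_i\ge1)\le(2\rho_i)^{1/t}\le e^{-cN}$ by Proposition 5.2(2). ∎

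## 7. Covariance at the right boundary

In this section we show that the transition is visible in the particles that produce the GUE matrices of [Li2]. Let $n=2$, and suppose that the last two columns have type $(L,-)$ and different classes. Then $\mu^{T-2}=(\xi_1,\xi_2)$ contains one entry from each block. Write $\Lambda(\gamma)=\log\rho$.

**Theorem 7.1.** *Suppose in addition that Assumption 2.2 holds, that $\varepsilon\le\gamma\le1/\varepsilon$ and $T\le N/\varepsilon$, and that $y_tx_1\le1-\varepsilon$ for all columns of type $(L,+)$. Then*
$$\operatorname{Cov}_{\mathbb P}(\xi_1,\xi_2)=-\frac{\Lambda''(\gamma)}{N_1N_2}+O(e^{-cN}).\tag{7.1}$$
*This covariance is*

1. *$O(e^{-cN})$ if $\gamma\ge\gamma^*+\varepsilon$;*
2. *$(1+o(1))\,\sigma^2u(\tau)^2/(N_1N_2)\asymp N^{-2/3}$ if $\tau$ stays bounded;*
3. *between two positive constants if $\gamma\le\gamma^*-\varepsilon$.*

We need two lemmas. Write $X=X_{[2]}$, $h_i=\log x_i$ and $q=e^{-\gamma}$. By (3.1),
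$$\log s_\lambda(X)=\Lambda(\gamma)-N_1N_2\log(1-e^{-\gamma})+\text{an affine function of }(h_1,h_2).\tag{7.2}$$

**Lemma 7.2.** *We have $-N_1N_2\,q(1-q)^{-2}\le\Lambda''\le-\Lambda'/(2\gamma)\le0$.*

*Proof.* The first inequality is the convexity of (7.2) in $(h_1,h_2)$.

Write $E_{ab}=|g_{ab}|^2/(\ell_a-\ell_b)$ with independent standard complex Gaussians $g_{ab}$. Then $\sqrt{G_{12}}$ is a norm of the vector $g$. By Prékopa's theorem [Pr], $r\mapsto\log\Pr(\sqrt{G_{12}}\le r)=\Lambda(r^2)$ is concave. This is the second inequality. The third holds because $\rho$ is increasing. ∎

Let $X(v_1,v_2)$ be obtained from $X$ by multiplying one copy of $x_1$ by $e^{v_1}$ and one copy of $x_2$ by $e^{v_2}$. Put $\theta(v)=\log\big(s_\lambda(X(-v,v))/s_\lambda(X)\big)$.

**Lemma 7.3.** *Under the hypotheses of Theorem 7.1, there is $v\in(0,\gamma/2]$ with $\theta(v)\le-cN$.*

*Proof.* Choose an exponent vector $(\delta_a)_{a\in[N]}$ with probability proportional to its contribution to $s_\lambda(X)$. Let $m=\mathbb E(\delta_a-\delta_b)=-\theta'(0)$ for $a\in B_1$ and $b\in B_2$. The function $\theta$ is convex and vanishes at $0$ and $\gamma$. So $\theta\le0$ on $[0,\gamma]$, and $0\le m\le\lambda_1$.

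The Littlewood–Richardson expansion of $s_\lambda$ in the two groups of variables has nonnegative coefficients. It defines random partitions $\kappa,\kappa'\subset\lambda$, with $N_1$ and $N_2$ parts, such that
$$e^{\theta(v)}=\mathbb E\big[\mathcal S_\kappa(-v)\,\mathcal S_{\kappa'}(v)\big],\qquad \mathcal S_\kappa(v)=\frac{s_\kappa(e^v,1,\dots,1)}{s_\kappa(1,\dots,1)}.$$

We use the following uniform form of the expansions in [GM, GP]. For $|v|\le v_0$, with $v_0>0$ a constant,
$$\log\mathcal S_\kappa(v)=v|\kappa|/N_1+V_\kappa v^2/2+O(N|v|^3),\qquad0\le V_\kappa\le CN,\tag{7.3}$$
where $V_\kappa$ is the conditional variance of $\delta_a$, $a\in B_1$. The same holds for $\kappa'$.

To verify (7.3), recall from [GP, Theorem 1.1] that for small complex $v$, $\mathcal S_\kappa(v)$ is a nonzero multiple of $\oint_{|\zeta|=1}e^{N_1\psi(\zeta)}d\zeta$, where
$$\psi(\zeta)=\zeta-\frac1{N_1}\sum_a\log\Big(\zeta-v\,\frac{\kappa_a+N_1-a}{N_1}\Big)=\zeta-\log\zeta+O(v).$$
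There is a critical point $\zeta_v=1+O(v)$, with $\psi''(\zeta_v)=1+O(v)$ and $\operatorname{Re}\psi(\zeta_ve^{\mathrm it})\le\operatorname{Re}\psi(\zeta_v)-ct^2$ for $|t|\le\pi$. By Laplace's method, $\mathcal S_\kappa$ has no zeros in a fixed disc, uniformly in $\kappa$. Since $|\mathcal S_\kappa(v)|\le e^{CN|v|}$, the Borel–Carathéodory inequality gives (7.3).

Put $V=\mathbb E(V_\kappa+V_{\kappa'})$. For small $v>0$, Jensen's inequality gives $0\ge\theta(v)\ge-mv+Vv^2/2-CNv^3$. Hence
$$V\le2m/v+CNv.\tag{7.4}$$

In the other direction, $\log\mathbb E\,e^{-v|\kappa|/N_1+v|\kappa'|/N_2}$ is the increment of (7.2) when $(h_1,h_2)$ moves by $(-v/N_1,v/N_2)$. By Lemma 7.2 it is at most $-mv+Cv^2$. So (7.3) gives, for small real $v$,
$$\theta(v)\le-mv+CNv^2.\tag{7.5}$$
In particular, $\operatorname{Var}(\delta_a-\delta_b)=\theta''(0)\le CN$ when $a,b$ lie in different classes. When they lie in the same class, $\mathbb E(\delta_a-\delta_b)^2\le4V$.

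Apply $\sum_a(u_a\partial_{u_a})^2$ to the identity $s_\lambda(u)\prod_{a<b}(u_a-u_b)=\det(u_a^{\ell_b})$, and let $u\to X$. This gives
$$\sum_a\mathbb E\delta_a^2+\sum_{\substack{a<b\\ \iota(a)=\iota(b)}}\mathbb E(\delta_a-\delta_b)^2+N_1N_2\,m\coth\frac\gamma2=\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b).$$
Subtract $|\lambda|^2/N$ from both sides, using $\sum_a\delta_a^2-|\lambda|^2/N=N^{-1}\sum_{a<b}(\delta_a-\delta_b)^2$. The left side becomes at most $CN^2(V+m+1)$. The right side is at least $N_1N_2(|J|-1)\ge cN^3$.

Taking a small fixed $v$ in (7.4), we conclude that $m\ge cN$. Taking a small fixed $v$ in (7.5) proves the lemma. ∎

*Proof of Theorem 7.1.* Perturb the weights of the last two columns. By (3.2),
$$\Phi(v_1,v_2):=\mathbb E\,\frac{s_\xi(x_1e^{v_1},x_2e^{v_2})}{s_\xi(x_1,x_2)}=\frac{s_\lambda(X(v_1,v_2))}{s_\lambda(X)}\prod_{j=1}^2\frac{\Pi(h_j+v_j)}{\Pi(h_j)},$$
where $\Pi(h)=\prod_{(R,+)}(1+y_te^h)\prod_{(L,+)}(1-y_te^h)^{-1}$.

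Let $\Psi=\Phi\cdot(x_1e^{v_1}-x_2e^{v_2})/(x_1-x_2)$ and $\Delta=\xi_1-\xi_2+1$. The two-variable Weyl formula gives
$$\Psi=\mathbb E\,\frac{e^{v_1(\xi_1+1)+v_2\xi_2}-q^\Delta e^{v_1\xi_2+v_2(\xi_1+1)}}{1-q^\Delta}.$$
With $\beta=\mathbb E[\Delta q^\Delta/(1-q^\Delta)]$, differentiation yields
$$\partial_1\partial_2\log\Psi(0)=\operatorname{Cov}(\xi_1,\xi_2)+\beta\,\mathbb E\Delta+\beta^2.$$

The left side is also the mixed derivative of $\log\big[s_\lambda(u)\prod_{a\in B_1,b\in B_2}(u_a-u_b)\big]$ at $u=X$, in one logarithmic variable from each class. These $N_1N_2$ derivatives are equal by symmetry, and by (7.2) their sum is $-\Lambda''(\gamma)$. So the left side equals $-\Lambda''/(N_1N_2)$.

Next, $\mathbb E\Delta\le1+(\partial_1+\partial_2)\Phi(0)\le CN$. With $v$ from Lemma 7.3,
$$\beta\le C\,\mathbb Ee^{-v\Delta}\le C\,\Phi(-v,v)\le Ce^{\theta(v)}\le Ce^{-cN},$$
where the third inequality uses the convexity of $\log\Pi$. This proves (7.1).

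In case (1), $\rho$ is a polynomial in $q$ of degree $O(N^2)$. By Proposition 5.2 it is within $e^{-cN}$ of $1$ on $[0,e^{-\gamma}]$. Markov's inequality for polynomials shows that its first two derivatives there are exponentially small.

In case (2), Proposition 4.1(1) gives convergence on complex discs. Hence $\sigma^{-2}\Lambda''=(\log F_2)''(\tau)+o(1)=-u(\tau)^2+o(1)$.

In case (3), $\Lambda(\gamma^*)=\log F_2(0)+o(1)$, while $\Lambda(\gamma)\le-cN^2$. Concavity gives $\Lambda'(\gamma)\ge cN^2$, and Lemma 7.2 then gives $-\Lambda''\asymp N^2$. ∎

## Appendix A. A last passage formula for Schur functions

*Proof of Theorem 3.3.* For distinct real $v_1,\dots,v_N$, put
$$\Xi(v)=\frac{\det(e^{\ell_av_b})_{a,b\in[N]}}{\prod_i\det(e^{\ell_av_b})_{a,b\in B_i}}.$$
Invertible column operations within a class do not change this ratio.

Let $v_b\to\log x_{\iota(b)}$. Taking divided differences replaces the columns of class $j$ by $(\ell_a^kx_j^{\ell_a})_a$, for $0\le k<N_j$. Passing to the Lagrange basis with nodes $\{\ell_b\}_{b\in B_j}$, we see that $\Xi(v)\to\det M$. On the other hand, Weyl's formula in the variables $e^{v_b}$ shows that $\Xi(v)\to\rho$. Thus $\rho=\det M$, and this determinant is symmetric in the $\ell_a$ within each class.

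We now read $\Xi$ with the roles of $\ell$ and $v$ exchanged. The basis theorem of Feigin, Fourier and Littelmann [FFL] gives, for weakly decreasing $\kappa\in\mathbb Z^N$,
$$s_\kappa(u)=u^\kappa\sum_m\prod_{a<b}(u_b/u_a)^{m_{ab}}.\tag{A.1}$$
The sum runs over arrays $(m_{ab})_{a<b}$ of nonnegative integers satisfying the following constraint: for all $a<b$, the sum of $m$ along any chain in $\{(a',b'):a\le a'<b'\le b\}$ is at most $\kappa_a-\kappa_b$. The Dyck paths of [FFL] are the maximal such chains.

Take $\kappa_a=\lfloor\epsilon^{-1}\log x_{\iota(a)}\rfloor$ and $u_a=e^{\epsilon\ell_a}$, with the $\ell_a$ in any order within each class. The constraints force $m_{ab}=0$ when $\iota(a)=\iota(b)$. Multiply (A.1) by
$$u^{-\kappa}\prod_{\iota(a)<\iota(b)}(1-u_b/u_a).$$

By Weyl's formula, the left side becomes $\Xi(v)$ with $v_b=\epsilon(\kappa_b+N-b)$. It tends to $\det M$ as $\epsilon\to0$.

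The right side becomes the probability that independent geometric variables $m_{ab}$, with ratios $e^{-\epsilon(\ell_a-\ell_b)}$, satisfy the constraints. The variables $\epsilon m_{ab}$ converge in law to $E_{ab}$, and the $G_{pq}$ have no atoms. So the right side tends to $\Pr(G_{pq}\le\log(x_p/x_q)\text{ for all }p<q)$. ∎
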